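# A parallel-in-time preconditioner with parameter-independent convergence for optimal control of wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the all-at-once system that results from discretizing an unconstrained, fully distributed optimal control problem for the wave equation by the implicit leap-frog scheme. The discrete negative Laplacian may be any symmetric positive semidefinite matrix. We construct a parallel-in-time (PinT) preconditioner for which all eigenvalues of the preconditioned matrix lie in $[1/9,1]$, whatever the mesh sizes, the regularization parameter, and the final time. For $N\ge4$ time steps, one application consists of fast Fourier transforms and three rounds of independent spatial solves, $5N+4$ in total, which we assume to be exact. In a weighted norm that discretizes the $L^2$ norm of the residual, $k$ steps of GMRES reduce every initial residual by a factor $2^{8-k}$. In the Euclidean norm the factor is $2^{1-k}$ after one preparatory step. We also determine the spectrum for the block-circulant preconditioner of Wu and Liu. This sharpens their eigenvalue theorem and shows that, for their one-dimensional model problem, the spectrum is unbounded and worst-case GMRES stagnates under mesh refinement.

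**Key words.** optimal control, wave equation, parallel-in-time, diagonalization, Chebyshev polynomials, GMRES

**AMS subject classifications.** 65F08, 65F10, 65Y05

## 1. Introduction

A preconditioner for time-dependent PDE-constrained optimization should be robust in the discretization and regularization parameters, and it should allow parallel work across time steps. For parabolic problems, diagonalization in time [14, 15] achieves both aims [2, 4, 8]. This paper does the same for the wave equation, where no dissipation is available.

Let $\Omega$ be a bounded Lipschitz domain and let $T,\gamma>0$. We consider

$$
\min_{y,u}\ \frac12\|y-y_d\|^2_{L^2(\Omega\times(0,T))}+\frac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))},\tag{1.1}
$$

subject to $y_{tt}-\Delta y=f+u$, with initial data $y_0,y_1$ and zero Dirichlet data. With the adjoint state $p=\gamma u$, the optimality system is

$$
\begin{cases}
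y_{tt}-\Delta y-\gamma^{-1}p=f, & y(\cdot,0)=y_0,\quad y_t(\cdot,0)=y_1,\\
p_{tt}-\Delta p+y=y_d, & p(\cdot,T)=0,\quad p_t(\cdot,T)=0,
\end{cases}\tag{1.2}
$$

with $y=p=0$ on $\partial\Omega$. The implicit leap-frog scheme of [11], with $N$ steps of size $\tau$ and spatial mesh size $h$, turns (1.2) into a linear system with a matrix $\mathcal M$.

The constraint preconditioner of [11] deteriorates for small $\gamma$, and the bounds for the matching Schur complement preconditioner of [12] depend on $\tau$. Wu and Liu [17] introduced a block-circulant PinT preconditioner. For a slight variant of it, their Theorem 3.2 shows that every nonunit eigenvalue satisfies $\frac12\sqrt\rho\le|\theta|\le2\sqrt\rho$, where $\rho$ is a generalized Rayleigh quotient. In one dimension with $\tau=2h$ they obtain $|\rho-1|\le220\gamma/\tau^4$, which is uniform only for $\gamma=O(\tau^4)$. They leave two problems open: to find tight bounds for $|\theta|$, and, following [12], to find a preconditioner whose convergence rate is independent of $h$, $\tau$, and $\gamma$ simultaneously.

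Hon, Dong, and Serra-Capizzano [7] later proved uniform bounds for an ideal preconditioner built from square roots of space-time matrices. For its PinT approximations they proved clustering results. For other discretizations, robust solvers are known that use a space-time operator as a block of the preconditioner [1], or that tie $\gamma$ to the mesh size [10]. We know of no earlier PinT preconditioner for $\mathcal M$ with bounds that are uniform in all parameters.

We settle both problems, in exact arithmetic and with exact spatial solves. First, we construct a PinT approximate inverse $\mathcal B$ such that $\mathcal M\mathcal B$ is diagonalizable with spectrum in $[1/9,1]$ (Theorem 3.1). GMRES then has convergence factor at most $1/2$. The constant in front is absolute in a weighted residual norm, and also in the Euclidean norm after one preparatory step (Theorem 3.3). Second, we compute all eigenvalues for the preconditioner of [17] and for its variant (Theorem 4.1). They always satisfy $|\theta|\ge1/8$. For fixed $T$ and $\tau=O(h)$ they are $O(1+\sqrt\gamma/\tau)$, and this order is attained for suitable spatial matrices. For the one-dimensional example of [17], no mesh-independent GMRES rate exists (Theorem 4.2).

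Several ingredients are borrowed. Correcting a fast solver through the boundary equations is the capacitance matrix idea [3], which was combined with diagonalization in time in [5, 6, 9]. Chebyshev–Vandermonde matrices at complex nodes appear as time transforms in [13]. Our shifts are the poles of the classical Chebyshev low-pass filter [16]. The analysis of section 4 parallels the parabolic analysis in [2]. The new step is to replace the determinant of the boundary equations by the squared modulus of the filter polynomial, and to prove that the two agree within a factor of nine.

Section 2 describes the preconditioner, and section 3 analyzes it. Section 4 treats the block-circulant preconditioner, and section 5 concludes. Throughout, $T_n$ and $U_n$ are the Chebyshev polynomials, with $T_{-n}=T_n$ and $U_{-n-1}=-U_{n-1}$. A bar denotes entrywise complex conjugation.

## 2. A new PinT preconditioner

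Let $N\ge4$, $\tau=T/N$, and $t_n=n\tau$. We assume only that $-\Delta_h\in\mathbb R^{N_x\times N_x}$ is symmetric positive semidefinite. Put

$$
G=I_x-\frac{\tau^2}{2}\Delta_h,\qquad \beta=\frac{\tau^2}{\sqrt\gamma},\qquad L=(I_t+J^2)\otimes G-2J\otimes I_x,
$$

where $J$ is the $N\times N$ lower shift matrix. The scaled system of [17, (2.3)] is

$$
\mathcal Mz_h=b_h,\qquad
\mathcal M=\begin{bmatrix}L&-\beta\hat I_t\otimes I_x\\ \beta\check I_t\otimes I_x&L^{\mathsf T}\end{bmatrix},\tag{2.1}
$$

with $\hat I_t=\operatorname{diag}(\frac12,1,\dots,1)$ and $\check I_t=\operatorname{diag}(1,\dots,1,\frac12)$. The unknown is $z_h=(Y_1,\dots,Y_N;P_0,\dots,P_{N-1})$, where $Y_n\approx\sqrt\gamma\,y(t_n)$ and $P_n\approx p(t_n)$.

We write right-hand sides and residuals as $r=(d_0,\dots,d_{N-1};e_1,\dots,e_N)$. We call $d_0,d_1,e_{N-1},e_N$ the *boundary blocks*, and we split $r=r_{\rm int}+r_{\rm bd}$ accordingly. Let $\mathcal S=\{r:r_{\rm int}=0\}$.

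The two equations can be merged into one complex recurrence. Let $Z=(1-\mathrm i\beta/2)G^{-1}$. For a sequence $w=(w_0,\dots,w_N)$ in $\mathbb C^{N_x}$, define

$$
Rw=(\Re w_1,\dots,\Re w_N;\ \Im w_0,\dots,\Im w_{N-1}),\qquad w_0'=w_1-Zw_0,\qquad w_N'=Zw_N-w_{N-1}.
$$

Its *boundary data* are $\mathbf u=(u_0,u_1)=\Re(w_0,w_0')$ and $\mathbf v=(v_0,v_1)=\Im(w_N,w_N')$. Suppose that

$$
G(w_{n+1}+w_{n-1}-2Zw_n)=F_n\quad(1\le n\le N-1),\qquad \Re F_1=0,\quad \Im F_{N-1}=0.\tag{2.2}
$$

Taking real and imaginary parts shows that the interior blocks of $\mathcal MRw$ are $d_n=\Re F_n$ and $e_n=\Im F_n$. Its boundary blocks are

$$
d_1=-Gu_0,\qquad d_0=Gu_1+u_0,\qquad e_{N-1}=-Gv_0,\qquad e_N=-Gv_1+v_0.\tag{2.3}
$$

These relations identify $\mathcal S$ with the set of real pairs $(\mathbf u,\mathbf v)$.

### 2.1. PinT implementation with diagonalization

Let $\eta=\log(1+\sqrt2)$, so that $\sinh\eta=1$ and $\cosh\eta=\sqrt2$. For $j=1,\dots,N$, set

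$$
\omega_j=\frac{(j-\frac12)\pi}{N},\qquad \kappa_j=\omega_j-\frac{\mathrm i\eta}{N},\qquad \zeta_j=\cos\kappa_j,\qquad q(z)=2^{N-1}\prod_{j=1}^N(z-\zeta_j).
$$

The $\zeta_j$ are distinct, $\Im\zeta_j>0$, and $T_N(\zeta_j)=\pm\mathrm i$. Hence the $\zeta_j$ and their conjugates are all the zeros of $1+T_N^2$, and

$$
|q(z)|^2=1+T_N(z)^2\qquad(z\in\mathbb R).\tag{2.4}
$$

The eigenvalues of $Z$ lie in the open lower half-plane. Therefore $q(Z)$ is invertible, and so are the shifted Laplacians

$$
H_j=G(\zeta_jI_x-Z)=\zeta_jG-(1-\mathrm i\beta/2)I_x .
$$

We also need the matrix $V=[T_n(\zeta_j)]_{0\le n\le N-1,\,1\le j\le N}$, which is invertible by Theorem 2.1 below, and the transfer matrices

$$
\Phi_n(z)=\begin{bmatrix}T_n(z)&U_{n-1}(z)\\(z^2-1)U_{n-1}(z)&T_n(z)\end{bmatrix}=\Phi_1(z)^n,\qquad \det\Phi_n=1\qquad(n\in\mathbb Z).
$$

For an input vector $r$, we define $\mathcal Br$ in three steps.

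**Step (a).** Let $F_n=d_n+\mathrm ie_n$ be formed from the blocks of $r_{\rm int}$, and let $F_0=0$. Compute

$$
\widehat F=(V^{-1}\otimes I_x)F,\qquad w_n=\frac12\sum_{j=1}^NT_n(\zeta_j)H_j^{-1}\widehat F_j\quad(0\le n\le N),\qquad \mathcal B_0r=Rw.\tag{2.5}
$$

The Chebyshev recurrence gives (2.2), and $w_0'=\frac12G^{-1}F_0=0$. Thus $\mathcal E=I-\mathcal M\mathcal B_0$ has range in $\mathcal S$. Since $\mathcal B_0$ vanishes on $\mathcal S$, the matrix $\mathcal E$ is a projector onto $\mathcal S$.

**Step (b).** Let $(\mathbf u,\mathbf v)$ correspond to $\mathcal Er$ through (2.3). Compute

$$
\xi=\overline{q(Z)}^{\,-1}\big(\mathbf u+\mathrm i\,\overline{\Phi_{-N}(Z)}\,\mathbf v\big),\qquad
\tilde\xi=\overline{q(Z)}^{\,-1}\big(\mathrm i\mathbf v+\overline{\Phi_N(Z)}\,\mathbf u\big).\tag{2.6}
$$

**Step (c).** For $0\le n\le N$, let $\tilde w_n$ be the first component of

$$
X_n=\tfrac12\,q(Z)^{-1}\big(\Phi_n(Z)\xi+\Phi_{n-N}(Z)\tilde\xi\big).\tag{2.7}
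$$

Set $\mathcal Br=R(w+\tilde w)$.

Each step is one round of independent solves. To see this, let $\pi$ be a polynomial with quotient $\pi_\infty$ on division by $q$. Then

$$
\pi(Z)q(Z)^{-1}=\pi_\infty(Z)-G\sum_{j=1}^N\frac{\pi(\zeta_j)}{q'(\zeta_j)}H_j^{-1}.\tag{2.8}
$$

The first round consists of the $N$ solves in (2.5), together with $G^{-1}d_1$ and $G^{-1}e_{N-1}$. It yields $u_0$, $v_0$, $G\mathbf u$, and $G\mathbf v$.

The second round computes $G\xi$ and $G\tilde\xi$ from the conjugate of (2.8). At the $j$th pole, the right-hand side for $\tilde\xi$ is $\overline{\Phi_N(\zeta_j)}$ times the one for $\xi$, so two solves with $\overline{H_j}$ suffice. The only nonconstant quotient is linear and acts on $Gu_0$ and $Gv_0$. It needs no solve, because $\overline ZG$ is a scalar matrix.

The third round applies $H_j^{-1}$ to the two components of $G\xi+\Phi_{-N}(\zeta_j)G\tilde\xi$ and combines the results with the first row of $\Phi_n(\zeta_j)$. A nonzero quotient occurs only for $n=0$ and $n=N$, which costs two solves with $G$. The three rounds therefore contain $N+2$, $2N$, and $2N+2$ solves.

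The time transforms are fast. Sums over $j$ or $n$ with coefficients $T_n(\zeta_j)$ or $U_n(\zeta_j)$ are diagonally scaled FFTs of length $2N$. The rows of $V^{-1}$ are the Chebyshev coefficients of the Lagrange polynomials $q(z)/(q'(\zeta_j)(z-\zeta_j))$. Write $q=\sum_lq_lT_l$ and use

$$
\frac{T_l(z)-T_l(x)}{z-x}=U_{l-1}(x)+2\sum_{n=1}^{l-1}U_{l-1-n}(x)T_n(z).
$$

Since $F_0=0$, we obtain

$$
\widehat F_j=\frac{2}{q'(\zeta_j)}\sum_{m=0}^{N-2}U_m(\zeta_j)\sum_{n=1}^{N-1-m}q_{n+m+1}F_n .
$$

The inner sum is a Hankel product. The scalars $q_l$ and $q'(\zeta_j)$ depend only on $N$ and can be precomputed. Apart from the solves, $\mathcal Br$ thus costs $O(N_xN\log N)$ operations and $O(N)$ products with $G$.

### 2.2. Conditioning of the diagonalization

The diagonalization in [17] is unitary. Ours is not, but its condition number is bounded independently of $N$.

**Theorem 2.1.** *The singular values of $\widetilde V=\sqrt{2/N}\,\operatorname{diag}(2^{-1/2},1,\dots,1)V$ lie in $[\sqrt2-1,\sqrt2+1]$.*

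*Proof.* We have

$$
T_n(\zeta_j)=\cos n\omega_j\cosh\frac{n\eta}N+\mathrm i\sin n\omega_j\sinh\frac{n\eta}N .
$$

Hence $\widetilde V^{\mathsf T}=Q_cD_c+\mathrm iQ_sD_s$, where $D_c=\operatorname{diag}(\cosh\frac{n\eta}N)$ and $D_s=\operatorname{diag}(\sinh\frac{n\eta}N)$. Here $Q_c$ is the orthogonal discrete cosine matrix. The columns of $Q_s=[\sqrt{2/N}\sin n\omega_j]_{j,n}$ with $n\ge1$ are orthonormal, so $\|Q_sD_sx\|_2=\|D_sx\|_2$.

For a unit vector $x$, we have $\|D_cx\|_2+\|D_sx\|_2\le e^\eta$ and $\|D_cx\|_2^2-\|D_sx\|_2^2=1$. It follows that $\|D_cx\|_2-\|D_sx\|_2\ge e^{-\eta}$. The triangle inequality finishes the proof. ∎

## 3. Eigenvalue analysis of the proposed PinT preconditioner

Every $N_x\times N_x$ block of $\mathcal M$, $\mathcal B_0$, and $\mathcal B$ is a real function of $G$. An orthonormal eigenbasis of $G$ therefore decouples all our statements, and in the proofs we replace $G$ by an eigenvalue $g\ge1$. Then $Z$ becomes

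$$
\zeta=c-\mathrm i\sigma,\qquad c=\frac1g,\qquad\sigma=\frac{\beta}{2g}.
$$

The cosine maps the half-strip $\{a+\mathrm ib:0<a<\pi,\ b>0\}$ conformally onto the lower half-plane. Write

$$
\zeta=\cos\kappa,\qquad\kappa=a+\mathrm ib,\qquad s=\sin\kappa=|s|e^{\mathrm i\varphi}.
$$

Then $c=\cos a\cosh b$, $\sigma=\sin a\sinh b$, and $s=\sin a\cosh b+\mathrm i\cos a\sinh b$. Since $c>0$ and $\Re s^2=1-c^2+\sigma^2>0$, we have

$$
0<a<\pi/2,\qquad 0<\varphi<\pi/4.\tag{3.1}
$$

### 3.1. Step I: Reduce $\mathcal M\mathcal B$ to a scalar function

By (2.7), $X_{n\pm1}=\Phi_{\pm1}(\zeta)X_n$. Hence $\tilde w$ satisfies (2.2) with $F=0$, and $X_0=(\tilde w_0,\tilde w_0')$, $X_N=(\tilde w_N,\tilde w_N')$. With $\Phi=\Phi_N(\zeta)$, (2.6) and (2.7) give

$$
\begin{aligned}
2|q(\zeta)|^2X_0&=(I+\Phi^{-1}\overline\Phi)\,\mathbf u+\mathrm i\,(\Phi^{-1}+\overline\Phi^{\,-1})\,\mathbf v,\\
2|q(\zeta)|^2X_N&=(\Phi+\overline\Phi)\,\mathbf u+\mathrm i\,(I+\Phi\overline\Phi^{\,-1})\,\mathbf v .
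\end{aligned}
$$

The matrix $K=\Phi^{-1}\overline\Phi$ has determinant one and satisfies $\overline K=K^{-1}$. By the Cayley–Hamilton theorem, $K+\overline K=(\operatorname{tr}K)I$. The same holds for $\Phi\overline\Phi^{\,-1}$, which has the same trace. Consequently

$$
\Re X_0=\psi(g)\,\mathbf u,\qquad \Im X_N=\psi(g)\,\mathbf v,\qquad \psi(g)=\frac{D}{|q(\zeta)|^2},\qquad D=\frac{2+\operatorname{tr}K}{4}.
$$

By (2.3), this means $\mathcal MR\tilde w=\psi(g)\mathcal Er$. In matrix form,

$$
\mathcal M\mathcal B=(I-\mathcal E)+\Psi\mathcal E,\qquad\Psi=I_{2N}\otimes\psi(G),\qquad\Psi\mathcal E=\mathcal E\Psi.\tag{3.2}
$$

Direct multiplication gives $\operatorname{tr}K=2|\cos N\kappa|^2+2\cos2\varphi\,|\sin N\kappa|^2$. Using $|\cos N\kappa|^2=\sinh^2Nb+\cos^2Na$ and $|\sin N\kappa|^2=\cosh^2Nb-\cos^2Na$, we find

$$
D=\cos^2\varphi\,\cosh^2Nb+\sin^2\varphi\,\cos^2Na.\tag{3.3}
$$

### 3.2. Step II: Estimate the scalar function

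We compare $|q(\zeta)|$ with $\cosh Nb$ by two applications of the maximum principle.

*Lower bound for $|q|$.* Let $\kappa(z)$ be the inverse of the conformal map above, extended continuously to the real axis. With $a$ fixed, the function

$$
z\mapsto\frac{\cos(N\kappa(z)-Na)}{q(z)}
$$

is analytic in the lower half-plane and continuous on its closure. Its numerator has modulus at most $\cosh(N\Im\kappa(z))$, which is $O(|z|^N)$ at infinity. So the function is bounded. For real $z$ we have $\cosh(N\Im\kappa(z))=\max\{1,|T_N(z)|\}\le|q(z)|$ by (2.4). By the Phragmén–Lindelöf principle, the function has modulus at most one throughout. At $z=\zeta$ this reads

$$
\cosh Nb\le|q(\zeta)|.\tag{3.4}
$$

*Upper bound for $|q|$.* With $|s|$ fixed, consider the polynomial of degree $N+1$

$$
Q(z)=\sqrt2\,T_N(z)-\frac{\mathrm i}2\Big(|s|+\frac{1-z^2}{|s|}\Big)U_{N-1}(z).
$$

For real $z$, the inequality $(A+B)^2\ge4AB$ and the identity $(1-z^2)U_{N-1}^2=1-T_N^2$ give

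$$
|Q(z)|^2\ge2T_N^2+(1-z^2)U_{N-1}^2=1+T_N^2=|q(z)|^2 .
$$

For $\Im z<0$, both functions

$$
\frac{U_{N-1}(z)}{T_N(z)}=\frac1N\sum_{j=1}^N\frac1{z-\cos\omega_j},\qquad
\frac{(1-z^2)U_{N-1}(z)}{T_N(z)}=-z+\frac1N\sum_{j=1}^N\frac{\sin^2\omega_j}{z-\cos\omega_j}
$$

have positive imaginary part, so $\Re(Q/T_N)>0$. Thus $Q$ has no zero in the closed lower half-plane. Since $q/Q$ vanishes at infinity, $|q|\le|Q|$ there.

At $z=\zeta$ we have $1-\zeta^2=s^2$ and $U_{N-1}(\zeta)=\sin N\kappa/s$. Hence $Q(\zeta)=\sqrt2\cos N\kappa-\mathrm i\cos\varphi\sin N\kappa$, and

$$
|q(\zeta)|\le(\sqrt2+\cos\varphi)\cosh Nb.\tag{3.5}
$$

By (3.1), $\sqrt2\le2\cos\varphi$. Combining this with (3.3)–(3.5), we obtain

$$
D\le\cosh^2Nb\le|q(\zeta)|^2\le9\cos^2\varphi\,\cosh^2Nb\le9D .
$$

So $1/9\le\psi(g)\le1$. Together with (3.2), this proves our main result.

**Theorem 3.1.** *Let $N\ge4$ and $T,\gamma>0$, and let $-\Delta_h$ be symmetric positive semidefinite. Then $\mathcal M\mathcal B$ is diagonalizable, and all its eigenvalues lie in $[1/9,1]$. They consist of the number $1$, repeated $(2N-4)N_x$ times, and of $\psi(g)$, repeated four times for each eigenvalue $g$ of $G$.*

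*Remark 3.1.* The weights in (2.8) are small. The proof of (3.5) works at every point of the lower half-plane, and it gives $|q(\overline{\zeta_j})|\le2+\sqrt2$. Differentiating $q(z)\overline{q(\bar z)}=1+T_N(z)^2$ at $\zeta_j$ gives $|q'(\zeta_j)|\,|q(\overline{\zeta_j})|=2\sqrt2N/|\sin\kappa_j|$. Hence $|q'(\zeta_j)|^{-1}\le2/N$.

### 3.3. Convergence of GMRES

Eigenvalues alone do not control GMRES, so we also bound the projector $\mathcal E$. We use the norm

$$
\|r\|_W^2=\|r_{\rm int}\|_2^2+\frac{\|d_0+d_1\|_2^2+\|e_N+e_{N-1}\|_2^2}{N}+\frac{\|d_1\|_2^2+\|e_{N-1}\|_2^2}{N^3}.\tag{3.6}
$$

Evaluating it requires no solves. It is a discrete $L^2$ norm of the residual of (1.2), including the initial and terminal conditions. Indeed, the right-hand side $b_h$ has

$$
d_0=\sqrt\gamma\,\big(y_0+\tau y_1+\tfrac{\tau^2}2f(0)\big),\qquad d_1=\sqrt\gamma\,\big(\tau^2f(t_1)-Gy_0\big).
$$

Its other blocks are $\sqrt\gamma\,\tau^2f(t_n)$ and $\tau^2y_d(t_n)$, with $e_N$ halved. For continuous data on a fixed spatial grid, as $\tau\to0$,

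$$
\tau^{-3}\|b_h\|_W^2\to\int_0^T\big(\gamma\|f\|_2^2+\|y_d\|_2^2\big)\,dt+\frac\gamma T\|y_1\|_2^2+\frac\gamma{T^3}\|y_0\|_2^2 .
$$

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, all $r$ and $z$ satisfy*

$$
\|(\mathcal M\mathcal B_0r)_{\rm bd}\|_W\le44\,\|r_{\rm int}\|_2,\qquad\|z\|_2\le3N^2\|\mathcal Mz\|_W.\tag{3.7}
$$

*Proof.* Put $\nu_j=|\sin(\kappa_j/2)|$, so that $\nu_j^2=\sin^2\frac{\omega_j}2+\sinh^2\frac\eta{2N}$. Since $\sinh\frac\eta{2N}\le\frac1{\sqrt2N}\le\sin\frac{\omega_j}2$ and $\cosh\frac\eta{2N}\le1.01$, we have

$$
\frac1{\sqrt2N}\le\nu_j\le\sqrt2\sin\frac{\omega_j}2,\qquad|\sin\kappa_j|\le2.02\,\nu_j,\qquad|1-\zeta_j|\le2.02\,\nu_j .
$$

By (3.1), $\frac{\omega_j}2<\frac{\omega_j+a}2<\frac{3\pi}4$. Hence

$$
\Big|\sin\frac{\kappa_j+\kappa}2\Big|\ge\sin\frac{\omega_j+a}2\ge\frac1{\sqrt2}\sin\frac{\omega_j}2\ge\frac{\nu_j}2 ,
$$

and therefore

$$
|\zeta_j-\zeta|^2=4\Big|\sin\frac{\kappa_j+\kappa}2\Big|^2\Big|\sin\frac{\kappa_j-\kappa}2\Big|^2\ge\nu_j^2\Big(\frac{(\omega_j-a)^2}{\pi^2}+\frac{\eta^2}{4N^2}\Big).
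$$

The sum of a positive unimodal function over the integers is at most its maximum plus its integral. Thus

$$
\sum_{j=1}^N\frac{\nu_j^2}{|\zeta_j-\zeta|^2}\le N^2\Big(\frac4{\eta^2}+\frac{2\pi}\eta\Big)\le16N^2.\tag{3.8}
$$

Let $x_n=gw_n=\frac12\sum_jT_n(\zeta_j)\widehat F_j/(\zeta_j-\zeta)$. By (2.3) and $w_0'=0$, the boundary blocks of $\mathcal M\mathcal B_0r$ satisfy

$$
\begin{aligned}
d_1&=-\Re x_0,& d_0+d_1&=-(1-c)\Re x_0,\\
e_{N-1}&=-\Im x_N,& e_N+e_{N-1}&=-\Im x_N'-(1-c)\Im x_N .
\end{aligned}
$$

We have $|T_N(\zeta_j)|=1$, $|\sin N\kappa_j|=\sqrt2$, and $1-c\le|1-\zeta_j|+|\zeta_j-\zeta|$. Moreover,

$$
\zeta T_N(\zeta_j)-T_{N-1}(\zeta_j)=(\zeta-\zeta_j)T_N(\zeta_j)-\sin\kappa_j\sin N\kappa_j .
$$

The Cauchy–Schwarz inequality, (3.8), and $\sqrt N\le N/2$ now give, for $n\in\{0,N\}$,

$$
|x_n|\le3N^2\|\widehat F\|_2,\qquad(1-c)|x_n|\le5N\|\widehat F\|_2,\qquad|x_N'|\le6N\|\widehat F\|_2 .
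$$

So $\|(\mathcal M\mathcal B_0r)_{\rm bd}\|_W^2\le(18+25+121)N\|\widehat F\|_2^2$. Theorem 2.1 gives $N\|\widehat F\|_2^2\le2(1+\sqrt2)^2\|r_{\rm int}\|_2^2$. The first inequality follows.

For the second, let $z=(Y;P)$ and $\mathcal Mz=(d;e)$. Then

$$
Y-\beta L^{-1}\hat I_tP=L^{-1}d,\qquad P+\beta L^{-\mathsf T}\check I_tY=L^{-\mathsf T}e .
$$

Take inner products with $\check I_tY$ and $\hat I_tP$, respectively, and add. The terms containing $\beta$ cancel, and we get $\|z\|_2\le\sqrt2\,\|(L^{-1}d;L^{-\mathsf T}e)\|_2$. With all Chebyshev polynomials evaluated at $c\in(0,1]$,

$$
g\,(L^{-1}d)_n=U_{n-1}\,(d_0+d_1)-(U_{n-1}-U_{n-2})\,d_1+\sum_{k=2}^{n-1}U_{n-1-k}\,d_k .
$$

Here $|U_{n-1}|\le n$. For $c=\cos\phi$, also $|U_{n-1}-U_{n-2}|=|\cos(n-\frac12)\phi|/\cos\frac\phi2\le\sqrt2$. Hence

$$
|(L^{-1}d)_n|^2\le\big(1+2+\tfrac13\big)N^3\|(d;0)\|_W^2 .
$$

Reversing time gives the same bound for $L^{-\mathsf T}e$. Summing over $n$ proves the claim. ∎

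**Theorem 3.3.** *Under the assumptions of Theorem 3.1, apply GMRES to (2.1) with right preconditioner $\mathcal B$. Let $z^k$ be the iterates and $r^k$ the residuals, and let $k\ge1$.*

1. *If GMRES uses the inner product of (3.6), then for every initial guess*
$$
\|r^k\|_W\le2^{8-k}\|r^0\|_W,\qquad \tau^{1/2}\|z_h-z^k\|_2\le3T^2\,2^{8-k}\,\tau^{-3/2}\|r^0\|_W .
$$
2. *If GMRES uses the Euclidean inner product and $r^0\in\mathcal S$, as holds for $z^0=\mathcal B_0b_h$, then*
$$
\|r^k\|_2\le2^{1-k}\|r^0\|_2 .
$$
3. *If GMRES uses the Euclidean inner product, then for every initial guess*
$$
\|r^k\|_2\le2^{2-k}\big(\|r^0_{\rm bd}\|_2+77N^{3/2}\|r^0_{\rm int}\|_2\big).
$$

*Proof.* By (3.2), every polynomial $\pi$ satisfies $\pi(\mathcal M\mathcal B)=\pi(1)(I-\mathcal E)+\pi(\Psi)\mathcal E$. The matrix $\Psi$ is self-adjoint in both inner products, and its spectrum lies in $[1/9,1]$. The polynomial

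$$
\pi_k(\theta)=T_k\Big(\frac{5-9\theta}4\Big)\Big/T_k\Big(\frac54\Big)
$$

has $\pi_k(0)=1$ and $|\pi_k|\le2^{1-k}$ on this interval. For $r^0\in\mathcal S$ we have $\mathcal Er^0=r^0$, which proves part 2.

For general $r^0$, the choice $\pi=(1-\theta)\pi_{k-1}$ gives $\|r^k\|\le2^{2-k}\|\mathcal Er^0\|$ in either norm. Now $\mathcal Er=r_{\rm bd}-(\mathcal M\mathcal B_0r)_{\rm bd}$, so (3.7) yields $\|\mathcal Er\|_W\le45\|r\|_W$. With the second inequality in (3.7), this proves part 1. Part 3 follows from (3.7) and $\|r\|_2\le\sqrt3N^{3/2}\|r\|_W$. ∎

The factor $N^{3/2}$ in part 3 reflects the scaling of (2.1). For $z^0=0$, the quantity $N^{3/2}\|r^0_{\rm int}\|_2$ equals $T^{3/2}$ times a discrete $L^2$-in-time norm of $(\sqrt\gamma f,y_d)$.

## 4. Eigenvalue analysis of the block-circulant preconditioner

Let $\mathcal P_2$ be obtained from $\mathcal M$ by replacing $J$ with the cyclic shift. Let $\mathcal P_1$ be obtained by also replacing $\hat I_t$ and $\check I_t$ with $I_t$. Then $\mathcal P_1$ is the preconditioner of [17]. Up to a row permutation and a scaling, which do not change the preconditioned matrix, $\mathcal P_2$ is the variant treated in [17, Theorem 3.2]. Exchanging the block rows of $\mathcal M$, $\mathcal P_1$, or $\mathcal P_2$ gives a symmetric quasi-definite matrix, so all three are invertible. We keep the assumptions and notation of section 3 and put

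$$
C=\cos\frac{N\kappa}2,\qquad S=\sin\frac{N\kappa}2,\qquad\mu=\frac CS .
$$

**Theorem 4.1.** *Let $m\in\{1,2\}$.*

1. *The eigenvalues of $\mathcal P_m^{-1}\mathcal M$ are $1$, repeated $(2N-4)N_x$ times, and, for each eigenvalue $g$ of $G$, the two roots of*
$$
s\,(2\theta-1)^2+\bar s\,|\mu|^2-2\mathrm i\sigma\mu\,\theta^m=0\tag{4.1}
$$
*together with their conjugates.*
2. *Both roots satisfy*
$$
\tfrac18\max\{1,|\mu|\}\le|\theta|\le3(1+|\mu|).\tag{4.2}
$$
*Consequently, every eigenvalue satisfies*
$$
\frac18\le|\theta|\le6+\frac{12\,\|G\|_2\sqrt\gamma}{T\tau}.
$$
3. *If $N\ge12$ and $\beta\le\frac12$, there is a value $g\in(1,2]$ for which both roots satisfy $|\theta|\ge\sqrt\gamma/(4T\tau)$.*

*Proof.* Put $\chi_n=Y_n+\mathrm iP_{N-n}$ and $\rho_n=d_n+\mathrm ie_{N-n}$. In these variables the three matrices become complex $N\times N$ matrices. The eigenvalues of the real preconditioned matrix are those of the complex one, together with their conjugates. All three matrices have the rows

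$$
\rho_n=g(\chi_{n+1}+\chi_{n-1})-2\chi_n+\mathrm i\beta\chi_{N-n}\qquad(2\le n\le N-1).\tag{4.3}
$$

The remaining rows of $\mathcal M$ are

$$
\rho_0=g\chi_1+\tfrac{\mathrm i\beta}2\chi_N,\qquad \rho_1=g\chi_2-2\chi_1+\mathrm i\beta\chi_{N-1}.
$$

The matrix $\mathcal P_2$ adds $g\chi_{N-1}-2\chi_N$ to $\rho_0$ and $g\chi_N$ to $\rho_1$. The matrix $\mathcal P_1$ adds a further $\frac{\mathrm i\beta}2\chi_N$ to $\rho_0$. Hence $\mathcal M\mathcal P_m^{-1}$ leaves $\mathcal S$ invariant and induces the identity on the quotient by $\mathcal S$.

The right-hand side of (4.3) vanishes for all $1\le n\le N-1$ on the sequences

$$
\chi_n=A\cos\kappa\big(n-\tfrac N2\big)+B\sin\bar\kappa\big(n-\tfrac N2\big),\qquad0\le n\le N .
$$

For these sequences,

$$
\chi_{0,N}=AC\mp B\bar S,\qquad\chi_{1,N-1}=A(\zeta C+sS)\mp B(\bar\zeta\bar S-\bar s\bar C).
$$

The maps $(A,B)\mapsto(c\rho_1,\ c\rho_0+c^2\rho_1)$ defined by $\mathcal M$, $\mathcal P_1$, and $\mathcal P_2$ therefore have the matrices

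$$
\mathsf M=\begin{bmatrix}-C&\bar S\\ sS&\bar s\bar C\end{bmatrix},\qquad
\mathsf P_1=\begin{bmatrix}0&2\bar S\\2sS&2\mathrm i\sigma\bar S\end{bmatrix},\qquad
\mathsf P_2=\begin{bmatrix}0&2\bar S\\2sS-\mathrm i\sigma C&\mathrm i\sigma\bar S\end{bmatrix}.
$$

The determinant of $\mathsf M$ has real part $-\Re s\,(|C|^2+|S|^2)\ne0$, so these sequences span the preimage of $\mathcal S$. The eigenvalues on $\mathcal S$ are thus the zeros of $\det(\mathsf M-\theta\mathsf P_m)$. This determinant is $-|S|^2$ times the left-hand side of (4.1), which proves part 1.

For part 2, note that $|\mu|\le\coth(Nb/2)\le\coth b$ and $\sigma/|s|\le\tanh b$. Hence $\varepsilon=\sigma\mu/s$ satisfies $|\varepsilon|\le1$. Equation (4.1) reads $\alpha_2\theta^2-\alpha_1\theta+\alpha_0=0$, with $\alpha_0=1+e^{-2\mathrm i\varphi}|\mu|^2$ and

$$
(\alpha_2,\alpha_1)=(4,\,4+2\mathrm i\varepsilon)\quad(m=1),\qquad(\alpha_2,\alpha_1)=(4-2\mathrm i\varepsilon,\,4)\quad(m=2).
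$$

By (3.1), $\max\{1,|\mu|\}\le|\alpha_0|^{1/2}\le1+|\mu|$. The elementary root bounds

$$
|\theta|\le\Big|\frac{\alpha_1}{\alpha_2}\Big|+\Big|\frac{\alpha_0}{\alpha_2}\Big|^{1/2}\le3|\alpha_0|^{1/2},\qquad
\frac1{|\theta|}\le\Big|\frac{\alpha_1}{\alpha_0}\Big|+\Big|\frac{\alpha_2}{\alpha_0}\Big|^{1/2}\le\frac8{|\alpha_0|^{1/2}}
$$

give (4.2). Furthermore, $e^{Nb}-1\ge N\sinh b\ge N\sigma$. Therefore

$$
|\mu|\le1+\frac2{e^{Nb}-1}\le1+\frac{4g}{N\beta},\qquad N\beta=\frac{T\tau}{\sqrt\gamma},
$$

which completes part 2.

For part 3, choose $a\in[\pi/6,\pi/3]$ with $Na\in2\pi\mathbb Z$. Define $b$ by $\tanh b=\frac\beta2\cot a\le\frac{\sqrt3}4$, and put $c=\cos a\cosh b\in[\frac12,1)$. Then $\cos(a+\mathrm ib)=(1-\mathrm i\beta/2)c$ and $b\le\sinh b\le\beta$. For $g=1/c$ we get $|\mu|=\coth(Nb/2)\ge2/(N\beta)$, and (4.2) applies. ∎

The large eigenvalues come from modes that are nearly periodic on $[0,T]$. Such modes occur in the setting of [17, Example 1].

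**Theorem 4.2.** *Let $\Omega=(0,1)$ and $T=2$, and let $\Delta_h$ be the central difference Laplacian. Fix $\gamma>0$, $m\in\{1,2\}$, and $k\ge1$. As $h,\tau\to0$, the spectral radius of $\mathcal P_m^{-1}\mathcal M$ tends to infinity, and GMRES with right preconditioner $\mathcal P_m$ satisfies*

$$
\sup_{0\ne r^0\in\mathcal S}\frac{\|r^k\|}{\|r^0\|}\to1 .
$$

*This holds for the Euclidean inner product and for that of (3.6).*

*Proof.* For fixed $l$, the $l$th eigenvalue $\lambda$ of $-\Delta_h$ tends to $\pi^2l^2$. Since $4\sin^2(\kappa/2)=c\tau^2(\lambda+\mathrm i\gamma^{-1/2})$ and $N\kappa/2=\kappa/\tau$, we have

$$
|\mu|\to\Big|\cot\sqrt{\pi^2l^2+\mathrm i\gamma^{-1/2}}\,\Big| .
$$

This limit is finite, and it is asymptotic to $2\pi\sqrt\gamma\,l$ as $l\to\infty$. With (4.2), this proves the first claim.

Let $0<\delta<1$. By (4.2), we can fix $k+1$ distinct spatial modes such that, on all sufficiently fine meshes, roots $\theta_0,\dots,\theta_k$ of (4.1) for these modes satisfy $|\theta_{j-1}|\le\delta|\theta_j|$. In the complex variables of the previous proof, choose unit eigenvectors $\phi_j\in\mathcal S$ of $\mathcal M\mathcal P_m^{-1}$ for these roots. They belong to different spatial modes, so they are orthogonal in both inner products.

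Put $\ell_j=\prod_{i\ne j}\theta_i/(\theta_i-\theta_j)$. Then

$$
\Lambda:=\sum_j|\ell_j|\le\frac{1+k\delta}{(1-\delta)^k}.
$$

Take $r^0=\sum_j|\ell_j|^{1/2}\phi_j$, so that $\|r^0\|^2=\Lambda$. For any polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$, Lagrange interpolation and the Cauchy–Schwarz inequality give

$$
1=\Big|\sum_j\ell_j\pi(\theta_j)\Big|^2\le\Lambda\,\|\pi(\mathcal M\mathcal P_m^{-1})r^0\|^2 .
$$

Hence $1\ge\|r^k\|/\|r^0\|\ge1/\Lambda$. Letting $\delta\to0$ finishes the proof. ∎

*Remark 4.1.* This is consistent with the small iteration counts in Examples 1 and 2 of [17]. The data there lie in a single spatial mode, on which $\mathcal M\mathcal P_1^{-1}-I$ has rank at most four. In exact arithmetic, GMRES then terminates within five steps.

## 5. Conclusions

For the implicit leap-frog discretization of (1.2), we have constructed a PinT preconditioner with spectrum in $[1/9,1]$ and GMRES convergence factor at most $1/2$, independently of $h$, $\tau$, $\gamma$, and $T$. It uses three rounds with $5N+4$ spatial solves, compared with one round with $2N$ solves in [17]. The exact spectrum of the block-circulant preconditioner shows that it has no such uniform bound.

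Our results assume uniform time steps, control and observation on the whole domain, no control constraints, and exact solves with the Helmholtz-type matrices $H_j$. The constant $1/9$ is not claimed to be optimal, and we report no numerical experiments. Inexact spatial solves and a parallel implementation remain to be studied.
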